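# Coresets, Sparse Convex Combinations, and the Hardness of Beating Frank-Wolfe

Claude

*Autonomous unpublished manuscript*

**Abstract**

If the origin lies in the convex hull of a set of unit vectors in $\mathbb R^d$, the Frank-Wolfe algorithm finds a convex combination of at most $K$ of them with norm at most $1/\sqrt K$. With $d+1$ of them, Carathéodory's theorem gives norm zero. We show that the first bound is hard to improve until $K$ is nearly $d$, even on inputs that have very sparse exact solutions. For every $\delta>0$, it is NP-hard to distinguish inputs where at most $d^\delta$ of the vectors average to zero from inputs where every convex combination of $K\le d^{1-\delta}$ of them has norm at least $(1-\delta)/\sqrt K$.

Consequently, when $\epsilon$ is part of the input, it is NP-hard to find an $\epsilon$-coreset of size $(1-\delta)/\epsilon$ for the minimum enclosing ball, even if $\epsilon^{-\delta}$ points determine the ball exactly. Coresets of size $\lceil 1/\epsilon\rceil$ always exist. Related bounds follow for $L_v$ approximation with $1\le v\le2$, for support vector machines, and for boosting. The main step is a PCP theorem that stays sound when each proof symbol is replaced by a distribution on far more values than there are symbols.

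## 1 Introduction

Let $A$ be a $d\times n$ matrix with columns $p_1,\dots,p_n$, and let $S:=\{x\in\mathbb R^n\mid x\ge0,\ \sum_i x_i=1\}$. We are interested in solutions with few nonzero entries to

$$\max_{x\in S} f(x),\qquad f(x):=-\|Ax\|_2^2. \tag{1}$$

This is a basic case of the framework of Clarkson [Cla08], who showed that coresets in geometry and sparse greedy approximation in learning both come from the Frank-Wolfe algorithm [FW56].

> **Algorithm 1.1.** Start with $c_0:=0$. For $k=0,1,\dots$, let $i'$ minimize $p_i^Tc_k$, and set $c_{k+1}:=c_k+(p_{i'}-c_k)/(k+1)$.

*Figure 1. The Frank-Wolfe algorithm for (1), with preset steps.*

Suppose that every $p_i$ has length $R$ and that the origin is in their convex hull. Then $p_{i'}^Tc_k\le0$ at each step of Algorithm 1.1, so $\|kc_k\|_2^2$ grows by at most $R^2$ per step. Hence

$$\|c_K\|_2\le R/\sqrt K. \tag{2}$$

Maurey obtained this bound by random sampling [Pis81], and Jones obtained the same rate greedily [Jon92].

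A regular simplex with many vertices shows that (2) is tight, and corresponding examples are known for other norms [MPVW17]. But such examples have no good sparse solution to find. Clarkson points out that an input may have much better sparse solutions than the greedy ones, and he closes by discussing guarantees relative to the best solution of a given sparsity [Cla08, §2.4, §8]. Can some efficient algorithm take advantage of a very sparse exact solution whenever there is one?

We show that, unless P = NP, none can guarantee even a constant-factor improvement on (2) for $K\le d^{1-\delta}$.

**Theorem 1.2.** *For every $\delta\in(0,1)$ there is a deterministic polynomial-time algorithm that maps a Boolean formula to vectors $p_1,\dots,p_n\in\{-1,0,1\}^d$, all with the same number $W\le(\log d)^{O(1)}$ of nonzero entries, such that:*

*(a) If the formula is satisfiable, then some nonempty set of at most $d^\delta$ of the vectors sums to zero.*

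*(b) If it is not, then for every $K\le d^{1-\delta}$, every $x\in S$ with at most $K$ nonzero entries, and every $v\in[1,2]$,*

$$\|Ax\|_v\ \ge\ (1-\delta)\,R_v\,K^{1/v-1},$$

*where $R_v=W^{1/v}$ is the common $L_v$ norm of the $p_i$.*

For $v=2$, the constant in (b) matches (2). The exponent in the range of $K$ is also best possible, since linear programming finds an exact solution with $d+1$ nonzero entries. Thus sparse convex approximation is approximation resistant, in the way that Max-3SAT is [Hås01]: the guarantee of random sampling is NP-hard to beat, even when a perfect solution exists.

Section 6 derives the following consequences. In each, the accuracy or margin is part of the input, and a much smaller exact solution is promised to exist.

- It is NP-hard to find a minimum enclosing ball coreset smaller than the worst-case bound by any constant factor.
- The known coreset size for hard-margin support vector machines is NP-hard to improve by more than a constant factor.
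- The exponent in the bound of about $\gamma^{-2}$ voters for boosting with margin $\gamma$ is NP-hard to improve.

### 1.1 Sparse approximation

Finding a sparsest solution of a linear system is NP-hard [Nat95], and hard to approximate [ABSS97, AK98]. Three results that also allow a residual error are closest to ours.

Foster, Karloff and Thaler [FKT15] rule out a sparsity overhead of $2^{\log^{1-\delta}n}$ in regression, assuming that NP has no randomized quasi-polynomial algorithms. Bhaskara, Suresh and Zadimoghaddam [BSZ15] consider nonnegative systems with a $k$-sparse solution. They show that reaching $L_1$ error $\epsilon$ with $o(k\log(1/\epsilon))$ columns is NP-hard, and that $o(k/\epsilon^2)$ columns would solve a planted set cover problem. Lin, Mirrokni and Woodruff [LMW26] give a barrier in terms of the condition number, under a small-set expansion hypothesis.

Recently there has been much progress on the hardness of finding sparse or short vectors in subspaces, codes and lattices [BGLR24, HS26, SVP26], including polynomial gaps. A gap for exact sparsity says only that sparse combinations leave a nonzero residual. Theorem 1.2 says that the residual is as large as (2) permits. To our knowledge, no earlier hardness result matches (2), and the main work here is to obtain the constant from NP-hardness alone.

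### 1.2 Coresets

An *$\epsilon$-coreset* for the minimum enclosing ball (MEB) is a subset of the input whose MEB, expanded by a factor $1+\epsilon$, contains all the input. Such subsets exist with size depending only on $\epsilon$ [BHI02]. Greedy methods find one of size $O(1/\epsilon)$ [BC03], and the worst-case size is exactly $\lceil1/\epsilon\rceil$ [BC08]. Clarkson recovers this bound asymptotically from a general theorem on concave functions [Cla08, §5].

Theorem 6.1 shows that $1/\epsilon$ is also a computational barrier, with the same leading constant. The restriction that $\epsilon$ be part of the input is necessary, since for fixed $\epsilon$ all small subsets can be tried.

### 1.3 The reduction

Our vectors correspond to the possible labels of a collection of *tables*. A convex combination near the origin corresponds to distributions on the labels whose marginals nearly agree. Without a limit on supports, finding such distributions is a linear program. We need to make it hard when the limit $K$ is an arbitrarily large power of the number of tables. Choosing labels at random from the supports loses too much for this purpose, and universal hashing needs too many seeds.

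The reduction alternates two steps.

The first step shortens labels. A long label is replaced by a locally checkable proof, together with the root of a hash tree over that proof. This is the arrangement of Merkle [Mer87] and Kilian [Kil92], but we make no cryptographic assumption. The hash functions are the lossless condensers of Guruswami, Umans and Vadhan [GUV09], and the support limit is what prevents collisions. A second kind of hash, built from the kernels of these condensers, brings the labels down to logarithmic length.

The second step restores the soundness lost in the first. For a fixed support, duality gives a separating hyperplane, and we amplify its margin by summing it along a random walk.

The overall plan follows Dinur's proof of the PCP theorem [Din07], and the recursion on circuit size follows Dinur and Reingold [DR06]. Their soundness arguments decode one label per table, so both steps need different proofs here.

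### 1.4 Outline

Section 2 gives definitions and states the three known results that we use. Section 3 amplifies soundness, and §4 shortens labels. Section 5 combines these to prove Theorem 1.2, and §6 gives the applications.

## 2 Tables and Checks

For a measure $\nu$ on a finite set, $|\nu|$ is its total mass and $\pi\nu$ is its image under a map $\pi$. We write $\mathrm{TV}(\mu,\nu):=\frac12\|\mu-\nu\|_1$. Logarithms are base two.

### 2.1 Systems

A *system* $\mathcal T$ consists of *tables* and *checks*.

- Table $t$ has a set $\mathcal L_t$ of *labels*. These are bit strings, padded with zeros to a common length.
- Checks come in pairs $e,\bar e$ of distinct checks. Check $e$ belongs to one table $t(e)$, and carries a map $\pi_e$ from $\mathcal L_{t(e)}$ to bit strings. Every table has at least one check, and $t(e)=t(\bar e)$ is allowed.

A *solution* is a choice of labels $a_t\in\mathcal L_t$ with $\pi_e(a_{t(e)})=\pi_{\bar e}(a_{t(\bar e)})$ for all $e$.

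The *size* of a system is its number of checks. The system is *regular of degree $\Delta$* if every table has exactly $\Delta$ checks. Label sets and maps are given by Boolean circuits, so they need not be listed. The system has *complexity* at most $L$ if all these circuits have size at most $L$, counting inputs and outputs.

We use two measures of distance from solvability. For a system with nonempty label sets, the *defect* is

$$\operatorname{def}_K(\mathcal T):=\min\ \mathbb E_e\,\mathrm{TV}\big(\pi_e\mu_{t(e)},\ \pi_{\bar e}\mu_{t(\bar e)}\big).$$

Here $e$ is uniform, and the minimum is over probability distributions $\mu_t$ on $\mathcal L_t$, each supported on at most $K$ labels.

The second measure applies to regular systems, and lets tables have unequal weights. Let $x$ be a distribution on pairs $(t,a)$ with $a\in\mathcal L_t$. Call $x$ *$K$-thin* if its support contains at most $K$ labels of each table. Draw $(t,a)$ from $x$, and then draw a uniform check $e$ of $t$. Let $Px$ be the distribution of $(e,\pi_e(a))$, and let $\bar Px$ be that of $(\bar e,\pi_e(a))$. The maps $P$ and $\bar P$ are linear. Define

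$$\operatorname{gap}_K(\mathcal T):=\min_{x\ K\text{-thin}}\mathrm{TV}(Px,\bar Px),$$

with value $1$ if there are no labels at all. If there are $k$ tables and $\nu_t:=k\,x(t,\cdot)$, then directly from the definitions,

$$\mathrm{TV}(Px,\bar Px)=\tfrac12\,\mathbb E_e\,\big\|\pi_e\nu_{t(e)}-\pi_{\bar e}\nu_{t(\bar e)}\big\|_1. \tag{3}$$

### 2.2 Known tools

**Fact 2.1** (expanders; see [HLW06, Din07]). *There are constants $\Delta_0,c_1$ with the following property. For every $r$, one can construct in time polynomial in $r$ a $\Delta_0$-regular multigraph on $r$ vertices, with loops counted twice, such that for all vectors $\nu_1,\dots,\nu_r$,*

$$\mathbb E_{i,j}\|\nu_i-\nu_j\|_1\le c_1\,\mathbb E_{ij\text{ an edge}}\|\nu_i-\nu_j\|_1 .$$

This is constant edge expansion, applied to the level sets of each coordinate.

**Fact 2.2** (proofs of proximity [BGH+06, Din07]). *For every $\zeta>0$ there are $\xi\in(0,1]$ and a polynomial-time algorithm that turns a circuit into a 3CNF formula, in the inputs of the circuit and auxiliary variables, with these properties. Every accepted input extends to a satisfying assignment. If an assignment violates less than a fraction $\xi$ of the clauses, then its input part differs from some accepted input in less than a fraction $\zeta$ of the positions.*

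**Fact 2.3** (linear lossless condensers [GUV09], in the form of [CI15, Theorem 12 and Lemma 8]). *Fix $\alpha,\theta>0$. Given positive integers $\ell,\kappa$, one can construct in time polynomial in $\ell\kappa$ linear maps $G_1,\dots,G_D:\mathbb F_2^\ell\to\mathbb F_2^m$, with*

$$D\le(2\ell\kappa)^{O(1)},\qquad m\le(1+\alpha)\kappa+O(\log D),$$

*such that $\mathbb E_\sigma|G_\sigma(U)|\ge(1-\theta)|U|$ for every $U\subset\mathbb F_2^\ell$ with $|U|\le2^\kappa$.*

For $\kappa\ge\ell$ the identity map suffices. We use Fact 2.3 through the following standard consequence.

**Lemma 2.4.** *Let $\mu$ be a distribution on at most $2^\kappa$ elements of $\mathbb F_2^\ell$. There are maps $\operatorname{dec}_\sigma$ such that $\Pr[\operatorname{dec}_\sigma(G_\sigma u)\ne u]\le\theta$, where $u\sim\mu$ and $\sigma$ is independent and uniform.*

*Proof.* List the support as $u_1,u_2,\dots$, with probabilities $\mu_1\ge\mu_2\ge\cdots$. Let $\operatorname{dec}_\sigma$ return the first listed element with the given image. Among the first $r$ elements, exactly $r-|G_\sigma(\{u_1,\dots,u_r\})|$ are decoded wrongly, and this number has mean at most $\theta r$. Summation by parts bounds the error probability by $\sum_r(\mu_r-\mu_{r+1})\theta r=\theta$. □

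## 3 Amplification via the Dual

We first make a system regular, by the expander replacement of Papadimitriou and Yannakakis [PY91].

**Lemma 3.1.** *A system $\mathcal T$ with nonempty label sets can be transformed in polynomial time into a regular system $\mathcal T'$ of degree $\Delta:=2\Delta_0+1$. Size, label length and complexity grow by at most constant factors. If $\mathcal T$ has a solution, so does $\mathcal T'$. For an absolute constant $c_2$ and all $K\ge1$,*

$$\operatorname{gap}_K(\mathcal T')\ge\operatorname{def}_K(\mathcal T)/c_2 .$$

*Proof.* Make a table for each old check $e$, with label set $\mathcal L_{t(e)}$. Call the tables made from the checks of $t$ the *copies* of $t$. Add pairs of checks of three kinds:

1. between the tables $e$ and $\bar e$, with maps $\pi_e$ and $\pi_{\bar e}$;
2. along an expander on the copies of each $t$, with identity maps;
3. along an expander on all new tables, with one constant map.

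Only the inequality needs proof. Let $x$ be $K$-thin with $\mathrm{TV}(Px,\bar Px)=\gamma$, and let $\nu_e$ be the measures of (3). Their average mass is one. Within each kind of check, the norms in (3) average at most $2\Delta\gamma$.

Fact 2.1, applied to the third kind, gives $\mathbb E_e\big||\nu_e|-1\big|\le2c_1\Delta\gamma$. Applied to the second kind, it gives $\mathbb E\|\nu_e-\nu_{e'}\|_1\le2c_1\Delta\gamma$, where $e$ is uniform and $e'$ is a uniform copy of $t(e)$.

For each $t$, pick a random copy $e'$ and set $\mu_t:=\nu_{e'}/|\nu_{e'}|$. If $\nu_{e'}=0$, take any point mass instead. In both cases $\|\mu_t-\nu_{e'}\|_1=\big||\nu_{e'}|-1\big|$. So some choice has

$$\mathbb E_e\|\nu_e-\mu_{t(e)}\|_1\le4c_1\Delta\gamma.$$

Each $\mu_t$ has at most $K$ labels in its support. The checks of the first kind and the triangle inequality now give $\operatorname{def}_K(\mathcal T)\le(4c_1+1)\Delta\gamma$. □

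Next let $\mathcal T$ be regular of degree $\Delta$. A *walk* from $t$ is a sequence of checks $w=e_1\cdots e_j$ with $t(e_1)=t$ and $t(e_{i+1})=t(\bar e_i)$. It ends at $t(\bar e_j)$, and the empty walk ends at $t$. Its reverse is $\bar w:=\bar e_j\cdots\bar e_1$.

For odd $r$, define a system $\mathcal T^r$ on the same tables.

- A label $\lambda$ of $t$ assigns, to each walk $w$ from $t$ of length at most $r$, an old label $\lambda(w)$ of the table where $w$ ends. It must satisfy $\pi_e(\lambda(w))=\pi_{\bar e}(\lambda(we))$ for all walks $we$ from $t$ of length at most $r$.
- The checks of $t$ are the walks $w=e_1\cdots e_r$ from $t$, and $w$ is paired with $\bar w$. These are distinct because $r$ is odd.
- The value $\pi_w(\lambda)$ records $z_i:=\pi_{e_i}(\lambda(e_1\cdots e_{i-1}))$ for each step $i$. One member of each pair $\{w,\bar w\}$ lists these entries in reverse order, so that corresponding steps line up.

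A solution $(a_t)$ of $\mathcal T$ gives one of $\mathcal T^r$, by assigning $a_t$ to every walk that ends at $t$. For constant $r$ and $\Delta$, the size, label length and complexity grow by constant factors.

**Theorem 3.2.** *Let $\Gamma:=1+\Delta+\dots+\Delta^r$. If $\operatorname{gap}_{\Gamma K}(\mathcal T)\ge\eta>0$, then*

$$\operatorname{gap}_K(\mathcal T^r)\ge1-2\exp(-r\eta^2/2).$$

*Proof.* Let $x$ be a $K$-thin distribution for $\mathcal T^r$. Let $U$ be the set of old table–label pairs that occur inside the labels in its support. By reversal, exactly $\Gamma$ walks of length at most $r$ end at any given table. So $U$ contains at most $\Gamma K$ labels of each table, and

$$\min_{x'}\ \max_{\|\psi\|_\infty\le1}\ \tfrac12\,\psi^T(Px'-\bar Px')\ \ge\ \eta,$$

where $x'$ ranges over all distributions on $U$. By the minimax theorem, one $\psi$ works for every $x'$. Put $\phi(e,z):=(\psi(e,z)-\psi(\bar e,z))/2$. Then $|\phi|\le1$ and $\phi(\bar e,z)=-\phi(e,z)$, and

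$$\mathbb E_{e:\,t(e)=t}\ \phi(e,\pi_e(a))\ge\eta\qquad\text{for every }(t,a)\in U. \tag{4}$$

For a walk $w$ with recorded entries $z$, define $\Phi(w,z):=\sum_{i=1}^r\phi(e_i,z_i)$. Then $\Phi(\bar w,z)=-\Phi(w,z)$.

Fix $(t,\lambda)$ in the support of $x$, and reveal a uniform walk from $t$ one step at a time. The current old label always lies in $U$, and the next check is uniform. By (4), each term of $\Phi(w,\pi_w(\lambda))$ has conditional mean at least $\eta$. The terms lie in $[-1,1]$, so the Azuma–Hoeffding inequality gives

$$\Pr[\Phi\le0]\le\rho:=\exp(-r\eta^2/2).$$

Thus the event $\Phi>0$ has probability at least $1-\rho$ under $Px$. By antisymmetry, it has probability at most $\rho$ under $\bar Px$. □

## 4 Shorter Labels via Hashing

Throughout this section, $\kappa$ and $\theta$ are as in Fact 2.3, and $\alpha=1$. The integer $m$ is an upper bound on the output lengths of all condensers used. Their outputs are padded to exactly $m$ bits.

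### 4.1 Two kinds of layer

A *layer* of arity $B$ has a set of *seeds*. For each seed $s$, it has a map $F_s$ from tuples $u=(u_1,\dots,u_B)$ of $b$-bit strings to $b'$-bit strings. For each $i\le B$, it also has linear maps satisfying

$$\operatorname{in}_i(\operatorname{view}_{s,i}(u))=u_i,\qquad \operatorname{out}_{s,i}(\operatorname{view}_{s,i}(u))=F_s(u).$$

So a *view* determines one input and the output. Finally, for each $i$ the seeds are partitioned into *$i$-classes*, with two properties.

**(H1)** The map $\operatorname{view}_{s,i}$ depends on $s$ only through its $i$-class.

**(H2)** Fix an $i$-class, and a distribution $\mu$ on at most $2^\kappa$ strings of the length of a view. Then there are maps $\operatorname{dec}_s$ such that
$$\Pr[\operatorname{dec}_s(\operatorname{out}_{s,i}(v))\ne v]\le\theta,$$
where $v\sim\mu$ and $s$ is independent and uniform in the class.

**Lemma 4.1.** *Layers with the following parameters can be constructed, in time polynomial in $B$, $b$, $m$, $\kappa$ and the number of seeds.*

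| Type | Output length $b'$ | View length | Number of seeds |
|---|---|---|---|
| I | $m$ | $Bb$ | $(2Bb\kappa)^{O(1)}$ |
| II | $b+m$ | $2b+m$ | $(2(b+m)\kappa)^{O(B)}$ |

*Proof.* For type I, let $F_s$ be the condenser $G_s$ on $Bb$ bits. The view is the whole tuple, and all seeds form one class. Property (H2) is Lemma 2.4.

For type II, take condensers $G_1,\dots,G_D$ from $b+m$ bits to $m$ bits. Each kernel has dimension at least $b$, so we can choose injective linear maps $M_\sigma:\mathbb F_2^b\to\ker G_\sigma$. A seed is a tuple $s=(\sigma_1,\dots,\sigma_B)$, and

$$F_s(u):=\sum_jM_{\sigma_j}u_j,\qquad \operatorname{view}_{s,i}(u):=\Big(\sum_{j\ne i}M_{\sigma_j}u_j,\ u_i\Big).$$

Thus $\operatorname{out}_{s,i}(w,u_i)=w+M_{\sigma_i}u_i$. Two seeds are in the same $i$-class if they agree outside position $i$, which gives (H1).

For (H2), an output $y=w+M_{\sigma_i}u_i$ satisfies $G_{\sigma_i}y=G_{\sigma_i}w$. Lemma 2.4, applied to the distribution of $w$, recovers $w$ except with probability $\theta$. Then $y-w$ determines $u_i$. □

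Type I has few seeds, while type II has views whose length does not depend on the arity.

### 4.2 Hash trees

Stack $h$ layers of arity $B$, the first with $b=1$, and each later one taking the outputs of the one below. Let $\Sigma$ be the set of tuples $s=(s^1,\dots,s^h)$ of their seeds.

Given a string $Z$ of $B^h$ bits, place the bits at the leaves of a complete $B$-ary tree. Give each node at height $j$ the image of its children's values under layer $j$, with seed $s^j$. The top value is the *root* of $Z$.

A position $i$ of $Z$ specifies a child index at each height. We use that index at each layer, and omit it from the notation. An *opening* of position $i$ to a root $y$, under $s$, is a sequence of views $v_1,\dots,v_h$ with

$$\operatorname{out}_{s^j}(v_j)=\operatorname{in}(v_{j+1})\quad(j<h),\qquad \operatorname{out}_{s^h}(v_h)=y.$$

The *opened bit* is $\operatorname{in}(v_1)$. The views computed from $Z$ along the path form an opening of the bit $Z_i$. By (H1), the $j$th of these views is unchanged when $s^j$ moves within its class. Write $[s]_{i,j}$ for $s$ with $s^j$ replaced by that class.

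### 4.3 The transformation

**Theorem 4.2.** *There is an absolute integer constant $c_3$, and for each $h$ there are $\theta,\eta>0$, such that the following holds. Let $\mathcal T$ be a regular system of complexity at most $L\ge2$. Take a hash tree with error $\theta$, depth $h$, and $B^h\ge L^{c_3}$, whose views and node values have at most $V$ bits. Then there is a system $\mathcal T'$ with nonempty label sets such that:*

1. *If $\mathcal T$ has a solution, so does $\mathcal T'$.*
2. *If $1\le K\le2^\kappa$ and $\operatorname{gap}_K(\mathcal T)\ge1/2$, then $\operatorname{def}_K(\mathcal T')\ge\eta$.*
3. *$\mathcal T'$ has labels of $O(V)$ bits and complexity $O(V^2)$, and its size is $O(L^{c_3}|\Sigma|)$ times that of $\mathcal T$.*

*The implied constants depend only on $h$. The construction takes time polynomial in $L$, $B$, $V$ and the size of $\mathcal T'$.*

*Proof.* **Local formulas.** Let $\operatorname{Enc}$ encode labels by an explicit systematic binary linear code of polynomial length and constant relative distance. Fix an absolute constant $\zeta>0$ such that this distance is at least $4\zeta$.

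For each check $e$, build a circuit that accepts exactly the pairs $(\operatorname{Enc}(a),\operatorname{Enc}(a'))$ with

$$a\in\mathcal L_{t(e)},\qquad a'\in\mathcal L_{t(\bar e)},\qquad \pi_e(a)=\pi_{\bar e}(a'). \tag{5}$$

Fact 2.2 turns this circuit into a formula $\varphi_e$. We name its three blocks of variables $X_{t(e)}$, $X_{t(\bar e)}$ and $Y_e$, the last being auxiliary. The name $X_t$ is shared by all formulas that involve $t$.

By repeating clauses cyclically, and halving $\xi$, we may assume that all the $\varphi_e$ have the same number of clauses. Choose $c_3$ so that this number and all block lengths are at most $L^{c_3}$. Pad each block to $B^h$ bits.

**The new system.** There is a *test table* for each triple $\omega=(e,s,C)$, where $s\in\Sigma$ and $C$ is a clause of $\varphi_e$. A label of $\omega$ consists of:

- roots $y_1,y_2,y_3$, one for each block of $\varphi_e$;
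- for each of the three variables of $C$, an opening under $s$ of its position to the root of its block.

The three opened bits must satisfy $C$. Such labels exist, since we can hash any assignment that satisfies this one clause.

The remaining tables are *hubs*. Every string of the appropriate length is a label of a hub. Each test table has $q:=3h+3$ checks, and each of them compares a part of its label with the whole label of a hub:

| Part of the test label | Name of the hub |
|---|---|
| $y_1$ | $(t(e),s)$ |
| $y_2$ | $(t(\bar e),s)$ |
| $(y_1,y_2,y_3)$ | $(e,s)$ |
| view $v_j$ in the opening of position $i$ of block $Z$ | $(Z,i,j,[s]_{i,j})$ |

Hubs with equal names are identified. Claim 3 follows, since testing a label requires only $O(h)$ linear maps on $V$ bits.

Given a solution of $\mathcal T$, set $X_t:=\operatorname{Enc}(a_t)$, and choose each $Y_e$ to satisfy $\varphi_e$. Use the true roots and views of these strings. By (H1), each hub receives a well-defined value. This proves claim 1.

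**Decoding roots.** For claim 2, set $\theta:=\xi/(60h)$ and $\eta:=\xi/(20q)$. Suppose that distributions $\mu$, with supports of size at most $K$, witness $\operatorname{def}_K(\mathcal T')<\eta$. Let $\epsilon_\omega$ be the sum of the TV distances on the $q$ checks of $\omega$. Then $\mathbb E_\omega\epsilon_\omega<\xi/20$.

Apply (H2) to the distribution at each hub $(Z,i,j,[s]_{i,j})$. This is legitimate because one distribution serves the whole class.

Given a root $y$, apply the resulting decoders from height $h$ down to height $1$, applying $\operatorname{in}$ after each. This yields a bit $Z(s,y)_i$. At positions that have no hubs, set that bit to zero. The string $Z(s,y)$ depends only on the name $Z$, the seed $s$, and the root $y$.

Draw $\omega$ uniformly, and draw a label from $\mu_\omega$. For each of its $3h$ views, the probability of wrong decoding is at most the corresponding probability under the hub's distribution, plus the TV distance on that check. The former averages at most $\theta$, because $s$ is uniform and independent of $(e,C)$. If all the views are decoded correctly, the decoded bits equal the opened bits, and so they satisfy $C$.

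Now draw the triple of roots from the hub $(e,s)$ instead, at the cost of one more of the $q$ distances. The three decoded strings violate $C$ with probability at most

$$\mathbb E_\omega\epsilon_\omega+3h\theta<\xi/10 .$$

Given $(e,s)$, this triple is independent of $C$. Call the triple *bad* if its decoded strings violate at least a fraction $\xi$ of the clauses of $\varphi_e$. By Markov's inequality, it is bad with probability less than $1/10$.

**Decoding labels.** Let $a(t,s,y)$ be the label in $\mathcal L_t$ whose codeword has relative distance less than $2\zeta$ from $X_t(s,y)$, ignoring padding. There is at most one such label, and we leave $a(t,s,y)$ undefined if there is none. By Fact 2.2, for a triple that is not bad, both $a(t(e),s,y_1)$ and $a(t(\bar e),s,y_2)$ are defined, and they satisfy (5).

Let $\beta_{e,s}$ be the sum of three terms:

- the probability that a triple from hub $(e,s)$ is bad;
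- the TV distance between the first root of that triple and hub $(t(e),s)$;
- the TV distance between its second root and hub $(t(\bar e),s)$.

By the triangle inequality through the test tables, each of the last two terms is at most $\mathbb E_C\,\epsilon_{(e,s,C)}$. Hence $\mathbb E\beta_{e,s}<1/10+\xi/10\le1/5$. Fix $s$ with $\mathbb E_e\beta_{e,s}<1/5$.

Let $\nu_t$ be the distribution of $a(t,s,y)$ for $y$ drawn from hub $(t,s)$, with undefined outcomes discarded. It is a measure on at most $K$ labels, and

$$|\nu_{t(e)}|\ge1-\beta_{e,s},\qquad \big\|\pi_e\nu_{t(e)}-\pi_{\bar e}\nu_{t(\bar e)}\big\|_1\le2\beta_{e,s}.$$

Since $\mathcal T$ is regular, the $\nu_t$ have average mass greater than $4/5$. Rescale them by a common factor to have average mass one. By (3), they give a $K$-thin $x$ with $\mathrm{TV}(Px,\bar Px)<1/4$. This contradicts $\operatorname{gap}_K(\mathcal T)\ge1/2$. □

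## 5 Hardness

### 5.1 Systems with few tables

In the next theorem, the exponent $c_0$ does not depend on $C$.

**Theorem 5.1.** *There is an absolute constant $c_0$ with the following property. For every integer $C\ge1$ and every $\gamma>0$, a polynomial-time algorithm maps any formula of sufficiently large size $N$ to a regular system $\mathcal T$ with at most $N^{c_0}$ tables, such that:*

- *if the formula is satisfiable, then $\mathcal T$ has a solution;*
- *otherwise, $\operatorname{gap}_{N^C}(\mathcal T)\ge1-\gamma$.*

*The degree is $O(1)$, and labels and check values have $O(\log N)$ bits, with constants depending on $C$ and $\gamma$.*

*Proof.* We may assume that $C$ exceeds a large absolute constant. Let $\kappa:=\lceil(C+1)\log N\rceil$ and $m:=3\kappa$. All condensers below have input length at most $N$, and error $\theta$ an absolute constant. Their output lengths are therefore $2\kappa+O(\log N)\le m$, as §4 requires.

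Begin with one table, whose labels are the satisfying assignments of the formula, and one pair of checks with the same constant map. Take $N$ to bound the complexity of this system. If the formula is unsatisfiable, there are no labels, and the gap is $1$. Every step below preserves solutions, so we follow only the unsatisfiable case.

*Main rounds.* We maintain a regular system of complexity at most $L$ with $\operatorname{gap}_K\ge1/2$. Initially $L=N$ and $K=2^\kappa$. While $L\ge m^{10}$, do the following.

1. Apply Theorem 4.2 with type I layers, $B:=\lceil L^{1/10}\rceil$ and $h:=10c_3$.
2. Apply Lemma 3.1. The degree is now $2\Delta_0+1$, and $\operatorname{gap}_K$ is at least an absolute constant.
3. Apply Theorem 3.2, with an absolute constant $r$ large enough to restore the gap to $1/2$.

A round divides $K$ by an absolute constant. The new complexity is $O((Bm)^2)=O(L^{2/5})$. This is at most $\sqrt L$, since $L\ge m^{10}$ is large, so we replace $L$ by $\sqrt L$. Also $|\Sigma|\le L^{O(1)}$, so the round multiplies the size by at most $L^{c_4}$, for an absolute constant $c_4$.

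There are at most $\log\log N$ rounds. Together they divide $K$ by $(\log N)^{O(1)}$, and multiply the size by at most

$$N^{c_4(1+1/2+1/4+\cdots)}=N^{2c_4}.$$

*Last round.* Now $L<m^{10}$. Apply Theorem 4.2 with type II layers, $B:=\lceil\sqrt m\rceil$ and $h:=20c_3$. Values at height $j$ have $1+jm$ bits, so $V=O(m)=O(\log N)$. The number of seeds is

$$|\Sigma|\le2^{O(\sqrt m\log m)}=N^{o(1)}.$$

Apply Lemma 3.1, and then Theorem 3.2 with a constant $r$ large enough to give gap $1-\gamma$.

The final size is at most $N^{2c_4+o(1)}$, and the final $K$ is at least $2^\kappa/(\log N)^{O(1)}\ge N^C$. Each round takes time polynomial in $N$. □

### 5.2 From tables to vectors

*Proof of Theorem 1.2.* Pad the formula so that $N$ is large. Apply Theorem 5.1 with $\gamma:=\delta/2$ and $C\ge(c_0+1)/\delta$, and let $\Delta$ be the degree. The labels can be listed in polynomial time.

For each pair $(t,a)$, let $\mathbf 1_{t,a}$ be its point mass, and define two vectors with coordinates indexed by the pairs $(e,z)$:

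$$q^+_{t,a}:=\Delta\,P\mathbf 1_{t,a},\qquad q^-_{t,a}:=-\Delta\,\bar P\mathbf 1_{t,a}.$$

Each has exactly $\Delta$ nonzero entries, all equal to $1$ or all equal to $-1$. For a solution $(a_t)$, we have $\sum_t(q^+_{t,a_t}+q^-_{t,a_t})=0$. This sum has at most $2N^{c_0}$ vectors.

Suppose instead that the formula is unsatisfiable. A convex combination of at most $N^C$ of these vectors has the form $u=\Delta(Px-\bar Py)$, where $x,y\ge0$ and $x+y$ is an $N^C$-thin distribution. Exchanging each $e$ with $\bar e$ shows that $\|Px-\bar Py\|_1=\|Py-\bar Px\|_1$. The sum of these two norms is at least $\|P(x+y)-\bar P(x+y)\|_1\ge2(1-\gamma)$. Therefore

$$\|u\|_1\ge(1-\gamma)\Delta. \tag{6}$$

It remains to lower the dimension. We use the fact that lossless expanders nearly preserve the $L_1$ norms of sparse vectors [BGI+08].

Encode the pairs $(e,z)$ by $O(\log N)$ bits. Take condensers $G_1,\dots,G_D$ for these strings, with $\alpha:=\delta/2$, $\theta:=\delta/4$, and $\kappa:=\lceil\log(\Delta N^C)\rceil$. Then $D\le(\log N)^{O(1)}$.

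Number the checks of each table from $1$ to $\Delta$. Let $\chi(e)$ be the ordered pair of the numbers of $e$ and $\bar e$. Define a linear map $Q$ that sends the basis vector $(e,z)$ to the sum, over $\sigma\le D$, of the basis vectors

$$\big(\chi(e),\ \sigma,\ G_\sigma(e,z)\big).$$

The $p_i$ are the vectors $Qq^\pm_{t,a}$. The nonzero coordinates of any one $q^\pm_{t,a}$ have distinct values of $\chi$. So every $p_i$ has exactly $W:=\Delta D$ nonzero entries, each $\pm1$.

The new dimension is at most $N^{C(1+\delta/2)}(\log N)^{O(1)}$. Add zero coordinates to make it $d:=\lfloor N^{C(1+\delta)}\rfloor$. Then $2N^{c_0}\le d^\delta$, which proves (a). Also $d^{1-\delta}\le N^C$.

For (b), write $Ax=Qu$, with $u$ as in (6). The vector $u$ has at most $\Delta N^C$ nonzero entries. Apply Lemma 2.4 to the distribution proportional to their absolute values. For each $\sigma$, correctly decoded coordinates have distinct images, and the other coordinates can cancel at most their own mass. Hence

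$$\|Ax\|_1\ge D(1-2\theta)\|u\|_1\ge(1-\delta)W.$$

Finally, $Ax$ has at most $KW$ nonzero entries. Hölder's inequality gives

$$\|Ax\|_v\ge(KW)^{1/v-1}\|Ax\|_1\ge(1-\delta)W^{1/v}K^{1/v-1}.\qquad\square$$

## 6 Specific Cases

Each result below concerns a search problem with a promise, and each proof has the same form. We apply Theorem 1.2 with $\delta':=\delta/10$ in place of $\delta$, and with $d$ large. We then show that in case (a), any valid output yields a set $I$ of at most $d^{1-\delta'}$ indices with

$$\|c_I\|_2<(1-\delta')R/\sqrt{|I|}. \tag{7}$$

Here $R:=\sqrt W$, and $c_I$ is the point nearest the origin in the convex hull of $\{p_i\mid i\in I\}$. Condition (7) can be tested by convex quadratic programming, and it is impossible in case (b). So a polynomial-time algorithm for the search problem, run with a time limit, would decide satisfiability.

In case (a) the origin is in the convex hull, so for every $I$ some $p_i$ has $p_i^Tc_I\le0$.

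### 6.1 Minimum Enclosing Balls

**Theorem 6.1.** *Fix $\delta\in(0,1)$. Given $\epsilon$ and a point set in which at most $\epsilon^{-\delta}$ points have the same MEB as the whole set, it is NP-hard to find an $\epsilon$-coreset of size at most $(1-\delta)/\epsilon$.*

*Proof.* Use the points $p_i$, and let $\epsilon:=1/\lfloor d^{1-\delta'}\rfloor$. All the points have length $R$. By the dual formulation of MEB [Cla08, §1.1], the MEB of the points indexed by $I$ has center $c_I$ and squared radius $R^2-\|c_I\|_2^2$. In case (a), at most $d^{\delta'}\le\epsilon^{-\delta}$ points therefore determine the MEB.

Let $I$ be an $\epsilon$-coreset, and put $\tau:=\|c_I\|_2^2/R^2$. A point with $p_i^Tc_I\le0$ has squared distance at least $(1+\tau)R^2$ from $c_I$. Hence $1+\tau\le(1+\epsilon)^2(1-\tau)$, and so

$$\tau\le\frac{2\epsilon+\epsilon^2}{2+2\epsilon+\epsilon^2}<\epsilon .$$

If $|I|\le(1-\delta)/\epsilon$, then $\tau<(1-\delta)/|I|$, which implies (7). □

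### 6.2 Support Vector Machines

Consider hard-margin classification by a hyperplane through the origin. Let $\rho$ be the squared ratio of the largest example norm to the optimal margin. One can efficiently find $O(\rho)$ examples whose maximum-margin classifier has at least half the optimal margin on all examples [HRZ07; Cla08, §7.2].

**Theorem 6.2.** *Fix $\delta\in(0,1)$. It is NP-hard to find at most $\rho/5$ examples with this property, even when at most $\rho^\delta$ examples determine the optimal classifier.*

*Proof.* Choose a rational $g>0$ with $d^{1-\delta'}/2\le R^2/g^2\le d^{1-\delta'}$. Let the examples, multiplied by their class labels, be $(p_i,g)$. The maximum-margin direction for a subset $I$ is $(c_I,g)$.

In case (a), the optimal margin is $g$, so $\rho=1+R^2/g^2$, and the promise holds. On an example with $p_i^Tc_I\le0$, the classifier for $I$ has margin at most $g^2/\sqrt{\|c_I\|_2^2+g^2}$. If this is at least $g/2$, then $\|c_I\|_2^2\le3g^2$. If also $|I|\le\rho/5\le R^2/(4g^2)$, then $\|c_I\|_2^2\le3R^2/(4|I|)$, which implies (7). □

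### 6.3 Boosting

As in [Cla08, §7.3], base classifiers make predictions in $[-1,1]$. A *vote* is a convex combination of the given classifiers. Its margin on an example is its prediction times the class label. If some vote has margin at least $\gamma/2$ on each of $M$ examples, then sampling gives a vote of $O(\gamma^{-2}\log M)$ classifiers with positive margins [LY94].

**Theorem 6.3.** *Fix $\delta\in(0,1)$. Given $\gamma$, and given that a vote of at most $\gamma^{-\delta}$ classifiers has margin at least $\gamma/2$ on every example, it is NP-hard to find a vote of at most $\gamma^{-2+\delta}$ classifiers with positive margin on every example.*

*Proof.* Choose a rational $\gamma$ with $d^{1-\delta'}/2\le\gamma^{-2}\le d^{1-\delta'}$. Pad $A$ with zero rows to a power of two, and let $H$ be a Hadamard matrix of that order. For each row $j$ and each sign, make a positive example on which classifier $i$ predicts

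$$\frac{\gamma\pm(Hp_i)_j/W}{1+\gamma}\ \in[-1,1].$$

In case (a), the vectors that sum to zero give a vote with margin $\gamma/(1+\gamma)\ge\gamma/2$ everywhere.

A vote $x$ with positive margins has $\|Ax\|_2\le\|HAx\|_\infty<\gamma W$. If its support $I$ has size at most $\gamma^{-2+\delta}$, then

$$\|c_I\|_2<\gamma^{\delta/2}\sqrt W\cdot R/\sqrt{|I|}.$$

This implies (7), because $W\le(\log d)^{O(1)}$. □

### 6.4 Convex Approximation in $L_v$

For $1<v\le2$, greedy methods achieve error $O(R_vK^{1/v-1})$ for a target in the convex hull [DGDS97]. Theorem 1.2 shows that, unless P = NP, no polynomial-time algorithm has a better rate for $K\le d^{1-\delta}$, even when $d^\delta$ columns suffice for an exact solution.

For $v=1$, incremental greedy methods are known to fail [DGDS97; Cla08, §7.4]. Theorem 1.2 extends the failure to all polynomial-time methods. In the same range and under the same promise, it is NP-hard to reduce the error below $1-\delta$ times that of a single column.

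## 7 Conclusions

The sparsity bounds of the Frank-Wolfe algorithm were known to be tight on inputs where nothing better exists. For convex approximation and for enclosing balls, we have shown that the same bounds, with the same leading constants, are NP-hard to beat on inputs where something far better does exist. Unless P = NP, a better guarantee for $K\le d^{1-\delta}$ therefore needs some further assumption, such as incoherence of the columns.

Two questions remain. Our instances have $n$ polynomial in $d$, with an exponent that depends on $\delta$, and we do not know whether the constant $1-\delta$ persists for $K$ up to $n^{1-\delta}$. Our soundness proof also treats weights as probabilities, so it does not cover best $K$-term approximation with unrestricted signed coefficients.

## References

[ABSS97] S. Arora, L. Babai, J. Stern, and Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. *J. Comput. Syst. Sci.*, 54, 1997.

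[AK98] E. Amaldi and V. Kann. On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems. *Theoret. Comput. Sci.*, 209, 1998.

[BC03] M. Bădoiu and K. L. Clarkson. Smaller core-sets for balls. In *SODA*, 2003.

[BC08] M. Bădoiu and K. L. Clarkson. Optimal core-sets for balls. *Comput. Geom.*, 40, 2008.

[BGH+06] E. Ben-Sasson, O. Goldreich, P. Harsha, M. Sudan, and S. Vadhan. Robust PCPs of proximity, shorter PCPs, and applications to coding. *SIAM J. Comput.*, 36, 2006.

[BGI+08] R. Berinde, A. Gilbert, P. Indyk, H. Karloff, and M. Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. In *Allerton*, 2008.

[BGLR24] V. Bhattiprolu, V. Guruswami, E. Lee, and X. Ren. Inapproximability of finding sparse vectors in codes, subspaces, and lattices. arXiv:2410.02636.

[BHI02] M. Bădoiu, S. Har-Peled, and P. Indyk. Approximate clustering via core-sets. In *STOC*, 2002.

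[BSZ15] A. Bhaskara, A. T. Suresh, and M. Zadimoghaddam. Sparse solutions to nonnegative linear systems and applications. arXiv:1501.01689.

[CI15] M. Cheraghchi and P. Indyk. Nearly optimal deterministic algorithm for sparse Walsh-Hadamard transform. arXiv:1504.07648.

[Cla08] K. L. Clarkson. Coresets, sparse greedy approximation, and the Frank-Wolfe algorithm. In *SODA*, 2008. Section numbers refer to the version of July 22, 2008.

[DGDS97] M. J. Donahue, L. Gurvits, C. Darken, and E. Sontag. Rates of convex approximation in non-Hilbert spaces. *Constr. Approx.*, 13, 1997.

[Din07] I. Dinur. The PCP theorem by gap amplification. *J. ACM*, 54, 2007.

[DR06] I. Dinur and O. Reingold. Assignment testers: towards a combinatorial proof of the PCP theorem. *SIAM J. Comput.*, 36, 2006.

[FKT15] D. Foster, H. Karloff, and J. Thaler. Variable selection is hard. In *COLT*, 2015.

[FW56] M. Frank and P. Wolfe. An algorithm for quadratic programming. *Naval Res. Logist. Quart.*, 3, 1956.

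[GUV09] V. Guruswami, C. Umans, and S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *J. ACM*, 56, 2009.

[Hås01] J. Håstad. Some optimal inapproximability results. *J. ACM*, 48, 2001.

[HLW06] S. Hoory, N. Linial, and A. Wigderson. Expander graphs and their applications. *Bull. Amer. Math. Soc.*, 43, 2006.

[HRZ07] S. Har-Peled, D. Roth, and D. Zimak. Maximum margin coresets for active and noise tolerant learning. In *IJCAI*, 2007.

[HS26] I. M. Hair and A. Sahai. Polynomial-factor deterministic NP-hardness for SVP in every $\ell_p$ norm with $p>2$. arXiv:2608.14529.

[Jon92] L. K. Jones. A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. *Ann. Statist.*, 20, 1992.

[Kil92] J. Kilian. A note on efficient zero-knowledge proofs and arguments. In *STOC*, 1992.

[LMW26] H. Lin, V. Mirrokni, and D. P. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588.

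[LY94] R. J. Lipton and N. E. Young. Simple strategies for large zero-sum games with applications to complexity theory. In *STOC*, 1994.

[Mer87] R. C. Merkle. A digital signature based on a conventional encryption function. In *CRYPTO*, 1987.

[MPVW17] V. Mirrokni, R. Paes Leme, A. Vladu, and S. C. Wong. Tight bounds for approximate Carathéodory and beyond. In *ICML*, 2017.

[Nat95] B. K. Natarajan. Sparse approximate solutions to linear systems. *SIAM J. Comput.*, 24, 1995.

[Pis81] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–81.

[PY91] C. H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *J. Comput. Syst. Sci.*, 43, 1991.

[SVP26] Resolving the hardness of approximation factor for the Euclidean shortest vector problem and more. arXiv:2612.12869.
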